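# Between Split-Merge and Fork-Join: Trading driver threads for task granularity in parallel systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster of $l$ workers serving jobs of $k\ge l$ tasks is a split-merge system if one driver thread submits the jobs, and a single-queue fork-join system if threads are unlimited. We analyze the system with $d$ threads, in which at most $d$ jobs are in service, for iid task times and non-preemptive FIFO scheduling. For every task distribution with finite mean, the maximum stable utilization is at least $(1-B(d,a))(1-B(l,l))$. Here $B$ is Erlang's loss formula, and $a$ is a job's mean longest task divided by its mean work per worker. For fixed $d$ and $a$, this is the exact worst case as $l\to\infty$. It follows that $d$ threads multiply the split-merge stability limit by $d$, capped at one, up to a relative error of $1.6/\sqrt d$. For exponential tasks and fixed $2\le d<l$, the lost capacity is asymptotic to an explicit constant times $\beta^k/k$, where $\beta$ is the probability that $d$ people have distinct birthdays in a year of $l$ days. We also bound the sojourn time in this case. Finally, we add a light-tailed overhead of mean $c$ to each exponential task. For fixed $l\ge3$ and $c\to0$, a second thread lowers the number of tasks that maximizes capacity from order $c^{-1/2}$ to order $\ln(1/c)$.

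## 1 Introduction

Workers in a parallel system go idle when a job's last tasks are still running and no other job may start. One remedy is to cut jobs into more tasks than there are workers. Bora, Walker and Fidler [1], extending [2], quantified the benefit of these "tiny tasks" and weighed it against scheduling overhead. They also observed that Apache Spark follows different queueing models depending on the driver program. A single-threaded driver gives the split-merge model, and a multi-threaded driver gives the single-queue fork-join model.

The second model assumes that a thread is always available. A driver with a fixed pool of threads lies between the two. We ask how much each thread is worth, and how many tiny tasks it replaces.

The effect can be large. Take 50 workers and 400 exponential tasks per job. With one thread, the system is stable up to a utilization of 0.696. With two, it is stable beyond 0.999. A single thread would need about 175,000 tasks per job to reach that level, even without overhead.

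We study the question in three settings. Section 3 allows arbitrary task distributions and identifies the worst case for large clusters. Section 4 gives sharp stability estimates and a sojourn time bound for exponential tasks. Section 5 adds task overhead and finds the asymptotically optimal granularity.

### 1.1 Systems, models, and stability regions

There are $l\ge2$ workers, and each job has $k\ge l$ tasks. As in [1], $\kappa=k/l$ is the factor of tinyfication. Task service times $Q_i$ are positive and iid with mean $m<\infty$. Job $n$ has workload $L(n)$ and longest task $M(n)$. It would take time $\Delta(n)$ on an otherwise empty cluster.

Job $n$ arrives at $A(n)$ and departs at $D(n)$, when its last unfinished task completes. Its sojourn time is $T(n)=D(n)-A(n)$. Inter-arrival times are iid with mean $1/\lambda$ and independent of the tasks. The utilization is $\varrho=\lambda\kappa m$.

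In the **$d$-thread system**, jobs acquire one of $d$ threads in order of arrival and hold it until they depart. Their tasks join a common FIFO queue and run without preemption. Jobs may depart out of order.

For $d=1$ this is split-merge. For $d\ge l$, the limit on threads never delays a task, and we obtain single-queue fork-join. We write $\varrho_d$ for the **maximum stable utilization**.

## 2 Schedules for parallel systems with $d$ threads

### 2.1 Notation and background

Number the tasks consecutively across jobs. A **schedule** is a nondecreasing sequence of start times $V_i$, and its **gaps** are the differences $V_{i+1}-V_i$. Task $j<i$ is unfinished at $V_i$ if $Q_j>V_i-V_j$. A schedule is **feasible** if two conditions hold.

- **(W)** At each $V_i$, at most $l-1$ earlier tasks are unfinished.
- **(T)** If task $i$ is the first of its job, the earlier tasks unfinished at $V_i$ belong to at most $d-1$ jobs.

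**Lemma 1 (Monotonicity).** *Each of (W) and (T) is preserved when gaps are increased or task times are decreased. Among feasible schedules that start no job before its arrival, the $d$-thread system starts every task earliest.*

*Proof.* Both changes shrink the sets of unfinished tasks. For the second claim, let $V$ be the system's schedule and $V'$ another such schedule. If $V_j\le V_j'$ for all $j<i$, then every earlier task unfinished at time $V_i'$ under $V$ is also unfinished under $V'$. The system could therefore start task $i$ at $V_i'$, so $V_i\le V_i'$. ∎

In the **saturated** system, all jobs are present at time zero. Let $\Gamma(n)$ be the time it takes to finish the first $n$ jobs. Concatenating schedules shows that $\Gamma$ is subadditive. By Kingman's theorem [3], $\Gamma(n)/n$ converges almost surely and in mean to a constant $\gamma_d$. Then

$$\varrho_d=\kappa m/\gamma_d .$$

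This is the saturation rule of Baccelli and Foss [4], and here it is easy to verify. If $\lambda\gamma_d<1$, choose $n$ with $\lambda\mathsf E[\Gamma(n)]<n$. Serving batches of $n$ jobs one after another is feasible and gives a stable GI|GI|1 queue. If $\lambda\gamma_d>1$, then $D(n)\ge\Gamma(n)-\max_{j\le n}M(j)$ makes the sojourn times diverge. Here and below we use that the maximum of $n$ iid integrable variables is almost surely $o(n)$.

**Erlang's loss formula** is

$$B(g,x)=\frac{x^g/g!}{\sum_{j=0}^g x^j/j!}.$$

Both $B(g,x)$ and $x(1-B(g,x))$ increase with $x$. Also $B(g,g)\le\sqrt{2/(\pi g)}$, by Stirling's formula and the fact that a Poisson variable with mean $g$ has median $g$.

We use the following insensitivity result [5, Th. 2 and Ex. 1]. Let $g$ customers alternate between a unit-rate processor-sharing station and an infinite-server station. Their requirements are independent, with arbitrary distributions of finite means $b$ and $r$ respectively. Then the network has a stationary version in which the processor-sharing station is empty with probability $B(g,r/b)$.

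### 2.2 State of the art in parallel systems

**Exponential tasks.** For task rate $\mu$ and $H_l=\sum_{i=1}^l1/i$, the results of [1], [2] give

$$\frac1{\varrho_1}-1=\frac{H_l-1}{\kappa}. \tag{1}$$

These papers also bound the sojourn time for one thread and for unlimited threads, building on [6], [7]. Overhead is handled in [1] by an approximation.

**General tasks.** Define the **span-to-work ratio**

$$a=\frac{\mathsf E[M]}{\kappa m}.$$

Graham's inequality $\Delta\le L/l+(1-1/l)M$ [8] implies $\varrho_1\ge1/(1+a)=1-B(1,a)$. Related speedup bounds appear in [9]. The trade-off between chunk size and overhead for a single job is studied in [10], [11].

**Limited concurrency.** Fork-join networks with blocking [12] bind each task to a given server. The barrier models of [13] restrict how the tasks of a job start and depart, and have $k\le l$. We know of no earlier analysis of the stability region of the present model for $1<d<l$.

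## 3 The $d$-thread system with general task times

### 3.1 An Erlang bound on the stability region

**Theorem 1 (Erlang bound).** *For every $d\ge1$ and every task distribution with finite mean,*

$$\varrho_d\ge\bigl(1-B(d,a)\bigr)\bigl(1-B(l,l)\bigr).$$

For $d=1$, the first factor is the consequence of Graham's inequality noted above. The second factor is at least $1-0.8/\sqrt l$.

We will construct one schedule satisfying (W) and another satisfying (T), and then add their delays. Both come from the next lemma.

**Lemma 2 (Paced starts).** *Let $R_1,R_2,\dots$ be positive and iid with mean $r<\infty$, let $b>0$, and let $g\ge1$ be an integer. Call times $t_1,\dots,t_n\ge0$ admissible if $t_{j+1}\ge t_j+b$ and no point lies in more than $g$ of the intervals $[t_j,t_j+b+R_j)$. Let $h_n$ be the least value of $\max_j(t_j+b+R_j)$ over admissible times. Then $h_n/n$ converges almost surely to a constant*

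$$h\le \frac{b}{1-B(g,r/b)}.$$

*Proof.* Concatenation and Kingman's theorem give convergence to a constant $h\ge b$.

Take the stationary network of Section 2.1, with constant requirement $b$ at the processor-sharing station and delays distributed as $R_1$ at the other. Let $e_1\le e_2\le\cdots$ be the entry times to the processor-sharing station after time zero, and let $f_j$ be the corresponding exit times. Requirements are equal, so customers exit in order of entry, and $f_j\le e_j+gb$. The delays following these visits are iid, and we identify them with the $R_j$.

Set $t_j=\max_{i\le j}\{e_i+(j-i)b\}$. Visits $i,\dots,j$ receive all their service within $[e_i,f_j]$, so $t_j+b\le f_j$. Hence

$$[t_j,t_j+b+R_j)\subseteq[e_j,f_j+R_j).$$

The intervals on the right are disjoint for any one customer, so the $t_j$ are admissible. It follows that $h_n\le e_n+gb+\max_{j\le n}R_j$, and therefore $\liminf e_n/n\ge h$.

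Let $\nu(t)$ count the entries in $(0,t]$. We have just shown that $\limsup\nu(t)/t\le1/h$. The station's busy time in $(0,t]$ differs from $b\nu(t)$ by at most $gb$. Thus $\nu(t)\le t/b+g$ and $\mathsf E[\nu(t)]/t\to(1-B(g,r/b))/b$. The reverse Fatou lemma completes the proof. ∎

*Proof of Theorem 1.* Put $\delta=m/l$ and consider $n$ jobs.

Apply Lemma 2 to the tasks, with $g=l$, $b=\delta$ and $R_i=Q_i$. This gives start times $u_i$ that satisfy (W) and have gaps of at least $\delta$.

Apply it again to the jobs, with $g=d$, $b=k\delta$ and $R_j=M(j)$. Start the tasks of job $j$ at $t_j,t_j+\delta,\dots,t_j+(k-1)\delta$. All of them finish by $t_j+b+R_j$. This gives start times $v_i$ that satisfy (T), again with gaps of at least $\delta$.

Now let

$$V_i=u_i+v_i-(i-1)\delta .$$

Each gap of $V$ is at least as large as the corresponding gaps of $u$ and $v$. By Lemma 1, $V$ is feasible, and $\Gamma(n)\le V_{nk}+\max_{i\le nk}Q_i$. Dividing by $nk\delta$ and letting $n\to\infty$ gives

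$$\frac1{\varrho_d}\le\frac1{1-B(l,l)}+\frac1{1-B(d,a)}-1 .$$

Since $x+y-1\le xy$ for $x,y\ge1$, the theorem follows. ∎

The theorem lets us predict the $d$-thread system from the split-merge system alone.

**Corollary 1 (Value of a thread).** *For every $d\ge1$ and every task distribution with finite mean,*

$$\Bigl(1-\frac{1.6}{\sqrt d}\Bigr)\min\{1,d\varrho_1\}\le\varrho_d\le\min\{1,d\varrho_1\}.$$

*Proof.* Clearly $\varrho_d\le1$. By Lemma 1, job $j$ is in service for at least $\Delta(j)$. Thus $\sum_{j\le n}\Delta(j)\le d\,\Gamma(n)$, which gives $\varrho_d\le d\varrho_1$.

If $d\ge l$, no worker idles in saturation, and $\varrho_d=1$. Otherwise, $M\le\Delta$ gives $a\le1/\varrho_1$. The two monotonicity properties of $B$ then yield

$$1-B(d,a)\ge1-B(d,1/\varrho_1)\ge(1-B(d,d))\min\{1,d\varrho_1\}.$$

Insert this into Theorem 1, and bound both $B(d,d)$ and $B(l,l)$ by $0.8/\sqrt d$. ∎

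### 3.2 Bounds close to full utilization

Theorem 1 cannot certify a loss smaller than $B(l,l)$. For such losses we compare with a system that never blocks.

Let the workers run tasks back to back, as $l$ independent stationary renewal processes on the real line. Start times are almost surely distinct. Sort the tasks by start time and cut this sequence into jobs of $k$ tasks, choosing uniformly among the $k$ possible offsets. We call the result the **free schedule**.

In any schedule, let $s_n$ be the start time of the last task of job $n$. The job is **draining** during $[s_n,D(n))$. Let $N(t)$ be the number of draining jobs in the free schedule.

**Lemma 3 (Comparison with the free schedule).** *For every $d\ge1$,*

$$\frac1{\varrho_d}-1\le\mathsf E\bigl[(N(0)-d+1)^+\bigr].$$

*Proof.* Number the jobs so that jobs $1,2,\dots$ are those starting after time zero. Their task times are iid, because each can be drawn when its task starts.

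Let $P_n$ be the least $x\ge0$ such that, at time $s_n+x$, either job $n$ has departed or fewer than $d-1$ earlier jobs are unfinished. Keep only the jobs $n\ge1$, and increase the gap after the last task of job $n$ by $P_n$. Condition (W) is preserved.

We check (T) by induction. It is trivial for job 1. Suppose it holds for job $n$ and fails for job $n+1$. Then job $n$ and $d-1$ earlier jobs are still unfinished at least $P_n$ after the last start of job $n$. Gaps have only grown, so the same jobs are unfinished at $s_n+P_n$ in the free schedule. This contradicts the definition of $P_n$.

A time $t$ lies in $[s_n,s_n+P_n)$ exactly when job $n$ and at least $d-1$ earlier jobs are draining at $t$. It therefore lies in $(N(t)-d+1)^+$ such intervals. By stationarity and Campbell's formula,

$$\mathsf E\sum_{n:\,0<s_n\le t}P_n=t\,\mathsf E\bigl[(N(0)-d+1)^+\bigr].$$

Let $n(t)$ count the jobs $n\ge1$ with $s_n\le t$, so that $n(t)/t\to1/(\kappa m)$. Lemma 1 gives

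$$\Gamma(n(t))\le t+\sum_{n:\,0<s_n\le t}P_n+\max_{n\le n(t)}M(n).$$

Divide by $t$ and apply Fatou's lemma. ∎

To make this explicit, define

$$\sigma=\frac1{km}\int_0^\infty\min\{1,k\,\mathsf P[Q>x]\}\,dx .$$

This is the share of all work carried by the longest $1/k$ fraction of tasks. The integral is the Lai–Robbins bound on $\mathsf E[M]$ [14]. Since $1-(1-x)^k$ lies between $(1-1/e)\min\{1,kx\}$ and $\min\{1,kx\}$, we have $a\le l\sigma\le ae/(e-1)$.

**Theorem 2 (Small losses).** *Let $G_1,\dots,G_l$ be independent geometric variables on $\{0,1,\dots\}$ with mean $\sigma$. For every $d\ge1$ and every task distribution with finite mean,*

$$\frac1{\varrho_d}-1\le\mathsf E\Bigl[\Bigl(\sum_{w=1}^lG_w-d+1\Bigr)^+\Bigr]\le\binom{l+d-1}{d}\sigma^d .$$

*Proof.* Let $\tau=\inf\{x:\mathsf P[Q>x]\le1/k\}>0$ and $\nu=k\,\mathsf E[\min\{Q,\tau\}]/\tau\ge1$. Then

$$km\sigma=\tau+k\,\mathsf E[(Q-\tau)^+],\qquad km=\nu\tau+k\,\mathsf E[(Q-\tau)^+].$$

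In particular, $\sigma\ge1/\nu$ and $\sigma\ge\tau/(km)$.

In the free schedule, let $C_w$ count the starts on worker $w$ in $(-\tau,0]$. A job draining at time zero either has $s_n\in(-\tau,0]$ or occupies a worker with $C_w=0$. Given the renewal processes, the number of jobs of the first kind is at most an unbiased rounding of $\sum_wC_w/k$ to an adjacent integer. The function $(x-d+1)^+$ is linear between integers, so

$$\mathsf E[(N(0)-d+1)^+]\le\mathsf E\Bigl[\Bigl(\sum_wY_w-d+1\Bigr)^+\Bigr],\qquad Y_w=\mathbf 1\{C_w=0\}+\frac{C_w}k .$$

The $Y_w$ are iid, with mean $\mathsf E[(Q-\tau)^+]/m+\tau/(km)=\sigma$.

For an integer $j\ge1$, the quantity $k(Y_w-j)^+$ counts the starts in the window that are followed by at least $jk$ more on the same worker within it. Starts occur at rate $1/m$. With $S=Q_1+\dots+Q_{jk}$, we obtain

$$\mathsf E[(Y_w-j)^+]=\frac1{km}\int_0^\tau\mathsf P[S\le x]\,dx=\frac{\mathsf E[(\tau-S)^+]}{km}.$$

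Using $(1-S/\tau)^+\le\prod_i(1-Q_i/\tau)^+$ gives

$$\mathsf E[(Y_w-j)^+]\le\sigma\Bigl(1-\frac\nu k\Bigr)^{jk}\le\frac{\sigma}{(1+\nu)^j}\le\sigma\Bigl(\frac\sigma{1+\sigma}\Bigr)^j=\mathsf E[(G_w-j)^+].$$

At $j=0$ the two ends are equal. As functions of real $j$, the left end is convex and the right end is linear between integers, so the inequality holds for all $j\ge0$. Hence $Y_w$ is below $G_w$ in convex order. This order is preserved by independent sums, and Lemma 3 gives the first bound.

For the second, use $(n-d+1)^+\le\binom nd$ and extract the coefficient of $x^d$ from $\mathsf E[(1+x)^{\sum_w G_w}]=(1-\sigma x)^{-l}$. ∎

### 3.3 The worst task distribution

Both theorems are approached by distributions with rare, very long tasks.

**Theorem 3 (Sharpness).** *Fix $1\le d<l$ and $z\in(0,1)$, and let $J\sim\mathrm{Bin}(l,z)$. There are task distributions, one for each $k$, such that as $k\to\infty$ we have $a\to lz$, $\sigma\to z$, and*

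$$\limsup\varrho_d\le\frac{\mathsf E[J\mid J\le d]}{lz}. \tag{2}$$

*Consequently, for fixed $d$ and $a_0>0$, with the infimum taken over $k\ge l$ and all task distributions,*

$$\lim_{l\to\infty}\ \inf\{\varrho_d: a\le a_0\}=1-B(d,a_0). \tag{3}$$

The conditioned binomial in (2) is Engset's distribution. As $z\to0$, the reciprocal of the right side of (2) is $1+\binom{l-1}dz^d(1+o(1))$. So the power $\sigma^d$ in Theorem 2 is best possible, and its coefficient is asymptotically best possible for fixed $d$ and large $l$.

The order $d^{-1/2}$ in Corollary 1 is also best possible. For $a\le d-1$, Graham's inequality gives $d\varrho_1\ge1$. By (3), $\varrho_d$ can nevertheless approach $1-B(d,d-1)$, and $B(d,d-1)\sim\sqrt{2/(\pi d)}$.

*Proof.* Put $p=k^{-2}$ and $\epsilon=p(1-z)/z$. With probability $p$, a task is *long* and exponential with mean 1. Otherwise it is *short* and exponential with mean $\epsilon$. Then $m\sim p/z$, and

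$$1-(1-p)^k\le\mathsf E[M]\le km\sigma\le\epsilon\ln k+k\,\mathsf E[(Q-\epsilon\ln k)^+]\le\epsilon\ln k+\epsilon+kp .$$

Both ends are asymptotic to $kp$, so $a/l\to z$ and $\sigma\to z$.

The saturated system is a finite Markov chain. Let $\pi_j$ be the long-run fraction of time with $j$ long tasks running. Long tasks start at rate $l\varrho_dp/m\le l$, so

$$\sum_jj\pi_j=l\varrho_d\,p/m .$$

If more than $d$ long tasks are running, two belong to the same job. A fraction at most $kp$ of long tasks share their job with another long task. Little's law therefore gives $\sum_{j>d}\pi_j\le lkp\to0$.

Order simultaneous events so that the number of running long tasks changes by one at a time. It changes at total rate at most $2l$. During one visit to level $j$, the number of starts is at most $l$ plus the number of short completions. Starts at level $j$ thus occur at long-run rate at most $(l-j)\pi_j/\epsilon+2l^2$. Each is long with probability $p$, independently of the past. Equating up- and down-crossings gives

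$$(j+1)\pi_{j+1}\le\frac z{1-z}(l-j)\pi_j+2l^2p .$$

Every limit point of $\pi$ is therefore supported on $\{0,\dots,d\}$, and $\pi_j/\mathsf P[J=j]$ is nonincreasing there. Its mean is then at most $\mathsf E[J\mid J\le d]$, which proves (2).

The lower bound in (3) is Theorem 1. For the upper bound, take $z=a'/l$ with $a'<a_0$. As $l\to\infty$, $J$ converges to a Poisson variable and the right side of (2) tends to $1-B(d,a')$. Let $a'\uparrow a_0$. ∎

## 4 The $d$-thread system with exponential tiny tasks

In this section tasks are exponential with rate $\mu$. Define

$$q_j=\Bigl(1-\frac jl\Bigr)^k,\qquad q=q_1,\qquad\beta=\prod_{j=1}^{d-1}\Bigl(1-\frac jl\Bigr).$$

Thus $\beta$ is the birthday probability of the abstract, and $\prod_{j<d}q_j=\beta^k$.

Consider the saturated system. When job $n$ starts, it fills all free workers, because $k\ge l$. No worker then idles until $s_n$, and at $s_n$ all workers hold tasks of jobs up to $n$. So **phase $n$**, the interval $(s_{n-1},s_n]$, contains exactly $k$ completions.

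Each completion occurs on a uniformly chosen busy worker. Given the past, the probability that $j$ specified workers complete nothing during a phase is therefore at most $q_j$.

### 4.1 Stability

**Theorem 4 (Birthday law).** *Let tasks be exponential, let $2\le d<l$, and put $\Lambda=(d-2)!\,\bigl[\binom ld-(l-d+1)\bigr]$. Then $\varrho_d<1$, and*

$$\bigl((1-lq)^+\bigr)^d\,\frac{\Lambda\beta^k}k\ \le\ \frac1{\varrho_d}-1\ \le\ \frac1{(1-q)^{d-1}}\,\frac{\Lambda\beta^k}k .$$

Since $q\le e^{-\kappa}$, the ratio of the two bounds tends to one whenever $\kappa-\ln(ld)\to\infty$. Moreover, $\beta^k\le e^{-\kappa d(d-1)/2}$. The loss (1) of order $1/\kappa$ thus becomes exponentially small, with an exponent that is at least quadratic in $d$. For $l=50$, $k=400$ and $d=2$, the upper bound is below $9.2\times10^{-4}$, as used in the introduction.

*Proof.* Let $I_n$ be the total idle time of the workers during phase $n+1$. Then $l\,\mathsf E[\Gamma(n)]=nk/\mu+\sum_{j<n}\mathsf E[I_j]+O(1)$, so

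$$\frac1{\varrho_d}-1=\frac\mu k\lim_{n\to\infty}\frac1n\sum_{j<n}\mathsf E[I_j]. \tag{4}$$

A **witness** at $s_n$ is an ordered tuple of distinct workers $(w_1,\dots,w_{d-1})$ holding tasks of jobs $n_1<\dots<n_{d-1}<n$.

Suppose a worker is idle at time $t$ in phase $n+1$. Then no task has started since $s_n$, and $d$ jobs are unfinished. These include job $n$, because at most $d-1$ earlier jobs were unfinished when it started. So all tasks of some witness are still running, together with at least one other task.

Let the $l$ tasks present at $s_n$ run to completion. For a mean time $1/(r\mu)$ exactly $r$ of them survive, and the survivors form a uniform $r$-subset. For a given witness, the expected idle time accumulated while its tasks all survive and $r\ge d$ is

$$\omega=\sum_{r=d}^l\frac{\binom r{d-1}}{\binom l{d-1}}\,\frac{l-r}{r\mu}.$$

There are $(d-1)!\binom l{d-1}$ ordered tuples, and

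$$(d-1)!\binom l{d-1}\mu\omega=(d-2)!\sum_{r=d}^l\binom{r-1}{d-2}(l-r)=\Lambda. \tag{5}$$

For the last equality, count the $d$-subsets of $\{1,\dots,l\}$ by their second largest element $r$, and remove the term $r=d-1$.

*Upper bound.* Fix a tuple and indices $n_1<\dots<n_d=n$. For the tuple to be a witness with these indices, workers $w_1,\dots,w_j$ must complete nothing in phases $n_j+1,\dots,n_{j+1}$, for each $j<d$. This has probability at most $\prod_{j<d}q_j^{\,n_{j+1}-n_j}$.

Summing over the indices gives at most $\beta^k/(1-q)^{d-1}$. Multiplying by $\omega$, summing over tuples, and using (4) and (5) proves the upper bound.

*Lower bound.* Fix a tuple and $n>d$. Require that every worker completes a task in phase $n-d+1$. This has probability at least $1-lq$, and it leaves only job $n-d+1$ in service.

Next, for $j=1,\dots,d-1$, require that the workers with no completion in phase $n-d+1+j$ are exactly $w_1,\dots,w_j$. Given the earlier requirements, this phase begins with $j<d$ unfinished jobs. No worker idles, so its $k$ completions are independent and uniform on all $l$ workers. The requirement has conditional probability at least

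$$q_j-(l-j)q_{j+1}\ge q_j(1-lq).$$

On the resulting event, each witness worker holds the only remaining task of its job, and all other workers hold tasks of job $n$. The conditional mean of $I_n$ is then exactly $\omega$. These events are disjoint for different tuples, so (4) and (5) give the lower bound.

Finally, for any $k\ge l$, the first requirement has probability at least $l!/l^l$. The others have positive conditional probabilities that do not depend on $n$. Hence $\varrho_d<1$. ∎

### 4.2 Sojourn time bounds

Let $X$ be the maximum of $l$ independent $\mathrm{Exp}(\mu)$ variables. By [1, Lem. 1], $\Delta$ is distributed as $X$ plus $k-l$ independent $\mathrm{Exp}(l\mu)$ variables. Let $\xi$ be distributed as $\Delta$ with probability $p=\min\{1,lq\}$, and as $\mathrm{Erlang}(k,l\mu)$ otherwise.

**Theorem 5 (Sojourn time).** *Let tasks be exponential and $d\ge2$. For every $\theta\in(0,\mu)$ with $\mathsf E[e^{\theta\xi}]\,\mathsf E[e^{-\theta(A(2)-A(1))}]\le1$, and every $n\ge1$,*

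$$\mathsf P[T(n)>y]\le\mathsf E[e^{\theta X}]\,\mathsf E[e^{\theta\xi}]\,e^{-\theta y}.$$

Setting $p=0$ would give the fork-join bound of [1, Th. 2], up to one additional $\mathrm{Exp}(l\mu)$ term. Two threads thus pay the split-merge service time only with weight $p\le le^{-\kappa}$.

*Proof.* Run the saturated system with an additional job 0, and let $s_j$ refer to this schedule. Shift all tasks of job $n\ge1$ by $\max_{j\le n}\{A(j)-s_{j-1}\}$. The shifts are nondecreasing in $n$, and no job starts before it arrives. Lemma 1 gives

$$T(n)\le\max_{j\le n}\{s_n-s_{j-1}-(A(n)-A(j))\}+X, \tag{6}$$

where $X$ is the largest residual task time at $s_n$. It is independent of the phase lengths up to $s_n$.

Call a phase *blocked* if $d$ jobs are unfinished at its start. Phase 1 is not blocked. Phase $j+1$ can be blocked only if some worker completes nothing in phase $j$. Given the order of completions up to $s_{j-1}$, this has probability at most $p$. The blocking indicators are therefore stochastically dominated by iid Bernoulli($p$) variables.

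Given the whole order of completions, the times between completions are independent and exponential. In an unblocked phase all their rates are $l\mu$. In a blocked phase, the $i$th rate is at least $(l-i+1)\mu$ for $i\le l$, and equals $l\mu$ afterwards. Hence the phase lengths are jointly dominated by iid copies of $\xi$.

The maximum in (6) is thus dominated by the sojourn time in a GI|GI|1 queue with service times $\xi$. Under the stated condition on $\theta$, that sojourn time exceeds $y$ with probability at most $\mathsf E[e^{\theta\xi}]e^{-\theta y}$ [1, Th. 1]. Conditioning on $X$ finishes the proof. ∎

## 5 Incorporating overhead into the $d$-thread model

As in [1], we keep the mean useful work of a job equal to $l$ while $k$ varies. Let

$$Q=E+cO,$$

where the execution time $E$ is exponential with rate $\kappa$. The variable $O\ge0$ is independent of $E$ and has a fixed distribution, with mean 1 and a finite exponential moment.

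This includes the constant-plus-exponential task overhead measured in [1]. We do not model their pre-departure overhead. Without overhead or idling, the time per job would be $\gamma_d=1$, so $\gamma_d-1$ measures the combined loss.

**Theorem 6 (Optimal granularity).** *In this model, fix $l$ and $d$ and let $c\to0$. Let $k^*=\kappa^*l$ minimize $\gamma_d$ over $k\ge l$, with minimum $\gamma_d^*$. For $d=1$,*

$$\kappa^*\sim\sqrt{(H_l-1)/c},\qquad\gamma_1^*-1\sim2\sqrt{c(H_l-1)}.$$

*For $2\le d<l$, with $\alpha=l\ln(1/\beta)\ge d(d-1)/2$,*

$$\kappa^*\sim\frac{\ln(1/c)}\alpha,\qquad\gamma_d^*-1\sim\frac{c\ln(1/c)}\alpha .$$

The case $d=1$ is a square-root trade-off of the kind familiar from chunk scheduling [10]. We include it for comparison.

*Proof.* A minimizer exists because $\gamma_d=(1+c\kappa)/\varrho_d\ge1+c\kappa$.

*One thread.* Let each task spend its overhead first. When the last task of a job starts, the residual times are $Y_w=o_w+E_w$. Here the $E_w$ are iid $\mathrm{Exp}(\kappa)$ and independent of the residual overheads $o_w$. Counting idle time gives

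$$\gamma_1=1+c\kappa+\mathsf E\Bigl[\max_wY_w-\frac1l\sum_wY_w\Bigr].$$

Given $o$, the last expectation is a symmetric convex function of $o$, unchanged by adding a constant to all coordinates. It is therefore at least its value $(H_l-1)/\kappa$ at $o=0$. It exceeds this value by at most $\max_wo_w$, whose mean is at most $c\,\mathsf E[\max_{i\le k}O_i]=O(c\ln k)$. Thus

$$0\le\gamma_1-1-c\kappa-\frac{H_l-1}\kappa\le O(c\ln k), \tag{7}$$

which gives both claims for $d=1$.

*Several threads: an upper bound.* Suppose $K=\mathsf E[e^{\kappa cO}]$ is finite. We show that

$$\frac1{\varrho_d}-1\le\mathsf E\binom{N(0)}d\le\frac{K^l\,l^d\,\beta^k}{(1-q)^d}. \tag{8}$$

The first inequality follows from Lemma 3.

For the second, read the free schedule backwards from time zero, and call its start times *ticks*. A worker's first tick has density $\mathsf P[Q>x]/m\le K\kappa e^{-\kappa x}$. At the cost of a factor $K^l$, we may replace all first ticks by independent $\mathrm{Exp}(\kappa)$ variables.

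Each worker now repeats an exponential stage, a tick, and an overhead stage. Every tick comes from a uniformly chosen worker among those in an exponential stage, and these include all workers that have not yet ticked. So, given the past, a tick avoids $j$ specified such workers with probability at most $1-j/l$.

After an initial group of fewer than $k$ ticks, the ticks form blocks $1,2,\dots$ of size $k$. There is one block for each job whose last task has started. A set of $d$ draining jobs yields blocks $b_d<\dots<b_1$ and distinct workers $w_j$ whose first ticks lie in block $b_j$.

Blocks $1,\dots,b_d-1$ then avoid $w_1,\dots,w_d$. For $j<d$, blocks $b_{j+1},\dots,b_j-1$ avoid $w_1,\dots,w_j$. This has probability at most $q_d^{\,b_d-1}\prod_{j<d}q_j^{\,b_j-b_{j+1}}$. Summing over blocks and workers proves (8).

Now choose $k=\lceil l\ln(1/c)/\alpha\rceil$. Then $\beta^k=e^{-\alpha\kappa}\le c$ and $K\to1$, so (8) gives

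$$\gamma_d^*-1\le\frac{c\ln(1/c)}\alpha+O(c). \tag{9}$$

*Several threads: a lower bound.* By Lemma 1, removing the overhead cannot increase $\gamma_d$. Theorem 4 therefore supplies a constant $\eta>0$, depending only on $l$ and $d$, such that for all $k\ge l$,

$$\gamma_d-1\ge\max\{c\kappa,\ \eta e^{-\alpha\kappa}/\kappa\}.$$

At $k^*$, the first term and (9) give $\kappa^*\le(1+o(1))\ln(1/c)/\alpha$. The second then gives $e^{-\alpha\kappa^*}=O(c\ln^2(1/c))$, so $\kappa^*\ge(1-o(1))\ln(1/c)/\alpha$. Combining $\gamma_d^*-1\ge c\kappa^*$ with (9) completes the proof. ∎

The bounds are also useful at practical parameter values. Take $l=50$, a time unit of one second, and the task overhead measured in [1]: 2.6 ms plus an exponential with mean 0.5 ms. By (7), one thread has $\gamma_1>1.20$ at every granularity. By (8), two threads achieve $\gamma_2<1.07$ at $k=700$.

## 6 Conclusions

Split-merge and single-queue fork-join are the endpoints of a family indexed by the number of driver threads. For iid tasks with finite mean, the stability limit of this family is $\min\{1,d\varrho_1\}$ up to a relative error of order $d^{-1/2}$. Its worst case on large clusters is given by Erlang's loss formula. For exponential tasks and $2\le d<l$, the remaining loss follows a birthday law. As task overhead becomes small, this law replaces the square-root granularity trade-off by a logarithmic one.

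We have not determined the exact worst case at finite $l$, and we do not know whether the factor $1-B(l,l)$ in Theorem 1 is needed. A natural candidate for the worst case is the right side of (2) with $z=a/l$. For $d=1$, Graham's inequality shows that it is the correct answer.
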